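\documentclass[11pt]{article}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\CoT}{\mathsf{CoT}}
\newcommand{\PC}{\mathsf{PC}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\Clean}{\mathsf{Clean}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{Chain of Thought Is Inherently Serial\\ for Constant-Precision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
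\maketitle

\begin{abstract}
Chain of thought (CoT) is widely believed to help transformers because it supplies serial computation. The standard separations do not establish this. They show that intermediate tokens must be written, but their hard problems can be solved in logarithmically many parallel rounds with about as many tokens as a serial chain uses. We prove, without complexity assumptions, that seriality itself is necessary for constant-depth, constant-precision transformers of any polynomial width. The task is to follow one point through $k$ random permutations of $W$ points, which a CoT of $k\lceil\log W\rceil$ bits can do. We show that any decoding procedure emitting $B$ bits in $R$ sequential rounds succeeds with probability at most
\[
\frac1W+\polylog(kW)\cdot\Big(\frac Rk+\frac{B}{kW}\Big).
\]
It therefore needs either nearly $k$ rounds or nearly as many tokens as the entire input, and both alternatives are attainable. The bound covers multi-token prediction, diffusion decoding, tree search and communicating agents. It follows from a general lifting theorem: on parity-encoded inputs, decoding is equivalent to parallel query algorithms, in rounds and in tokens simultaneously, up to polylogarithmic factors. The main tool is a multi-switching lemma whose common decision tree has only polylogarithmic adaptivity.
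\end{abstract}

\section{Introduction}\label{sec:intro}

Language models solve harder problems when they write a chain of thought (CoT) before answering \citep{wei2022}. Long chains are slow, since every token waits for the one before it. Much effort therefore goes into producing tokens in parallel, through multi-token prediction, diffusion decoding, parallel sampling and teams of agents. Whether these methods can replace a long chain depends on why the chain helps.

The standard explanation is the hypothesis of \citet{li2024} that CoT supplies \emph{serial} computation. They proved that a constant-depth, constant-precision transformer of polynomial width computes only $\AC^0$ functions in one pass, whereas $T$ steps of CoT can simulate any circuit of size $T$. However, a chain of thought provides two resources at once: a sequence of dependent steps, and space for intermediate results. Their theorems do not separate the two. Parity and the word problem of $S_5$, the examples behind their separations, are solved by a balanced tree of $O(n)$ tokens in $O(\log n)$ parallel rounds. A lower bound on the \emph{length} of the chain does not separate them either, because it does not say whether the tokens could have been written simultaneously.

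This paper proves the serial hypothesis in the model of \citet{li2024}. We count rounds and tokens separately, and determine their tradeoff for permutation composition, one of the tasks in their experiments. The input is $k$ permutations of $W$ points, and the answer is the image of one point under their product. Theorem~\ref{thm:main} shows that, up to polylogarithmic factors, there are only two ways to solve it. One follows the point step by step. The other generates about as much text as the whole input (Table~\ref{tab:summary}).

For example, take $k=n^{0.1}$ and $W=n^{0.9}$. A serial chain of about $n^{0.1}$ tokens solves the task. No procedure with $n^{0.099}$ rounds does, even with $n^{0.999}$ tokens. This holds on uniformly random inputs, for any weights and any polynomial width, with causal or bidirectional attention, and with an arbitrary controller between rounds.

\begin{table}[t]
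\centering
\begin{tabular}{lll}
\toprule
Procedure & Rounds & Generated bits\\
\midrule
Follow the point & $k$ & $k\lceil\log W\rceil$\\
Multiply the tables in a balanced tree & $\lceil\log k\rceil$ & $kW\lceil\log W\rceil$\\
Impossible (Theorem~\ref{thm:main}) & $k/\polylog(kW)$ & $kW/\polylog(kW)$\\
\bottomrule
\end{tabular}
\caption{Following one point through $k$ permutations of $W$ points.}\label{tab:summary}
\end{table}

The result comes from a general characterization (Theorem~\ref{thm:lifting}). When each bit of a problem is presented as the parity of a short block, transformer decoding is equivalent to querying those bits in parallel rounds. Thus every tradeoff between rounds and queries for decision trees transfers to transformers. The difficulty is that ordinary random restrictions do not preserve rounds. Restricting once per round exhausts the variables after fewer than $\log n$ rounds. Restricting once for all rounds yields a decision tree that may be fully sequential. We resolve this with a new switching lemma (Lemma~\ref{lem:switch}).

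The lower bound has two limits. It does not cover exact logarithmic-precision arithmetic, and it concerns token budgets below the input length. Removing the first would prove $\mathsf L\not\subseteq\TC^0$. Removing the second, for any explicit problem, would give a superlinear lower bound for logarithmic-depth circuits. The bound does extend to arbitrary precision for models that tolerate small rounding errors. Appendix~\ref{app:discussion} gives the details.

\section{Notations and Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

\subsection{Decoder-only Transformers}

We use the finite-precision transformers of \citet{li2024}. They have a constant number of softmax attention and feedforward layers, and their weights may depend on the input length. Numbers have a constant number of significand and exponent bits. Every arithmetic operation is rounded, including each addition in a long sum. The class $\CoT[T(n),\poly(n),1]$ contains the languages that such transformers decide with polynomial embedding size and $O(T(n))$ steps of CoT. We need two facts about this model.

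\begin{theorem}[\citealp{li2024}, Theorems D.1 and 3.8]\label{thm:li}
(i) For each fixed number format, the left-to-right rounded sum of $n$ numbers has $\AC^0$ circuits. (ii) For polynomially bounded $T$, the class $\CoT[T(n),\poly(n),1]$ consists of the languages decided by circuits with $O(T(n)+1)$ gates, where gates for an $\AC^0$ function of polynomial fan-in are allowed.
\end{theorem}

\subsection{Circuit and Query Complexity}

\paragraph{Circuits.} A circuit has $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in, with free negations and constants. Its size is its number of gates. The \emph{level} of a gate is the largest number of gates on a path ending at it, and the depth is the largest level. $\AC^0$ means constant depth and polynomial size. $\TC^0$ also allows majority gates.

\paragraph{Restrictions.} A restriction maps variables to $\{0,1,*\}$. The variables mapped to $*$ are its \emph{stars}. In the distribution $\cR_p$, each variable is independently a star with probability $p$ and a uniform bit otherwise. A DNF of width $w$ is the $\mathsf{OR}$ of an ordered list of terms, each an $\mathsf{AND}$ of at most $w$ literals on distinct variables.

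\paragraph{Parallel decision trees.} An \emph{$(r,q)$-tree} reads its input in at most $r$ rounds. In each round it queries a set of bits determined by the earlier answers, and on every input it makes at most $q$ queries in total \citep{valiant1975}. A randomized $(r,q)$-tree is a distribution over such trees.

\section{Expressiveness Theory for Transformers with Parallel Decoding}\label{sec:theory}

We first define a model of parallel decoding. We then state the tradeoff and the two tools behind it. Complete proofs are in the appendices.

\subsection{Parallel Decoding Modeling}

\begin{definition}[Decoding protocol]\label{def:protocol}
Let $R,B,d,S$ be positive integers. A \emph{protocol} with $R$ rounds, $B$ tokens, depth $d$ and size $S$ is a rooted tree of height at most $R$. Each internal node $v$ holds a circuit $C_v$ of depth at most $d$ and size at most $S$, with $b_v\ge1$ outputs. It has one child for each string in $\{0,1\}^{b_v}$. Along every path, $\sum_v b_v\le B$.

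On input $x$, the protocol starts at the root, moves from $v$ to the child $C_v(x)$, and answers with the label of the leaf it reaches. The concatenated outputs form the \emph{transcript}. A randomized protocol is a distribution over protocols. An \emph{$\AC^0$ protocol} has $d=O(1)$ and $S$ polynomial in the input length.
\end{definition}

Tokens are counted in bits, so a polynomial vocabulary costs a logarithmic factor. The circuit used in a round may depend on the earlier transcript in any way.

\begin{lemma}\label{lem:model}
Consider an inference procedure with $R$ rounds that emits at most $B$ bits in total. Each round runs polynomially many forward passes of constant-depth, constant-precision, polynomial-size transformers, and emits tokens greedily or by sampling. A controller that sees the earlier tokens, but not the input, chooses the models, their prompts, the emitting positions and the final answer. Each prompt symbol is either chosen by the controller or copied from a specified input position. Then the procedure is a randomized $\AC^0$ protocol with $R$ rounds and $B$ tokens.
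\end{lemma}

Ordinary CoT emits one token per round. Multi-token prediction and diffusion decoding emit many tokens from one pass. Parallel sampling, tree search and teams of agents use many passes per round. Voting, and any other computation on generated text, is free. So are filler tokens and repeated copies of the input. A continuous thought is covered by counting the bits of the vector that is fed back.

\subsection{Permutation Composition Needs Many Rounds or Many Tokens}

\begin{definition}[Permutation composition]
For $k,W\ge2$, an instance of $\PC_{k,W}$ consists of permutations $\pi_1,\dots,\pi_k$ of $[W]$, given as tables with entries in binary. The answer is $\pi_k\circ\dots\circ\pi_1(1)\in[W]$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Every randomized protocol with $R$ rounds, $B$ tokens, depth $d$ and size $S\ge kW$ solves a uniformly random instance of $\PC_{k,W}$ with probability at most
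\[
\frac1W+(C\log S)^{Cd}\Big(\frac Rk+\frac B{kW}\Big).
\]
\end{theorem}

The term $1/W$ is the accuracy of guessing. For $S=\poly(n)$ the factor $(C\log S)^{Cd}$ is polylogarithmic at constant depth, and it remains $n^{o(1)}$ for $d=o(\log n/\log\log n)$. The theorem determines how much is gained by emitting several tokens at a time.

\begin{corollary}[Tight tradeoff]\label{cor:tight}
Let $1\le b\le kW$. Among $\AC^0$ protocols of a fixed depth $d\ge2$ that emit at most $b$ bits per round, the number of rounds needed to solve $\PC_{k,W}$ with probability $2/3$ is $\min\{k,\,kW/b\}$, up to a factor $\polylog(kW)$.
\end{corollary}

Thus raising the number of tokens per round from $1$ to $W$ saves at most a polylogarithmic factor. In the language of complexity classes, chains of every sublinear polynomial length resist parallelization.

\begin{corollary}[CoT is inherently serial]\label{cor:class}
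For every $c\in(0,1)$ there is a language in $\CoT[n^c,\poly(n),1]$ with the following property. For every $\epsilon>0$, no randomized $\AC^0$ protocol decides it with error at most $1/3$ using $O(n^{c-\epsilon})$ rounds and $O(n^{1-\epsilon})$ tokens.
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Consider a butterfly network with hidden switch settings. We show that a parallel decision tree cannot follow a point through it with both few rounds and few queries. Each layer of the network consists of disjoint transpositions, so repeating a layer $m$ times replaces each switch by a parity of $m$ bits. The lifting theorem below then transfers the query bound to protocols. Randomly relabeling the points between consecutive permutations makes the instance uniform. See Appendix~\ref{app:main}.
\end{proof}

\subsection{Decoding Is Equivalent to Parallel Querying}

For $z\in\{0,1\}^N$, let $\mu_z$ be the uniform distribution on strings $x\in(\{0,1\}^m)^N$ whose $i$th block has parity $z_i$ for all $i$. For a protocol with parameters $R,B,d,S$, put
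\begin{equation}\label{eq:params}
\ell=\max\{44,\lceil2\log(RS)\rceil\},\qquad \lambda=(300\ell^3)^d .
\end{equation}

\begin{theorem}[Lifting]\label{thm:lifting}
For every randomized protocol on $Nm$ input bits, there is a randomized $(r,q)$-tree on $N$ bits with
\[
r=2d\ell^4R,\qquad q=2\lambda^2\,(B/m+1),
\]
such that for every $z$, its output is within total variation distance $(N+d)e^{-m/(8\lambda)}$ of the protocol's answer on $x\sim\mu_z$.
\end{theorem}

Conversely, an $(r,q)$-tree gives a protocol with $r$ rounds and $qm$ tokens, which simply emits the queried blocks. For $\AC^0$ protocols with polynomially many rounds, a polylogarithmic $m$ already makes the error negligible. The two models therefore agree in both resources up to polylogarithmic factors, with one query worth $m$ tokens.

\subsection{A Switching Lemma with Few Rounds}

The multi-switching lemma of \citet{hastad2014} says that, after a random restriction, many DNFs become shallow at every leaf of one common decision tree. The tree has depth $t$, and the failure probability is exponentially small in $t$. We need $t\ge B$ in order to take a union bound over all transcripts. A sequential tree of that depth could follow the entire path of the point, so it would give no bound on rounds. The next lemma makes the number of rounds independent of $t$.

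\begin{lemma}[Parallel switching lemma]\label{lem:switch}
Let $w,\ell,M$ be positive integers with $M\ell w\le2^\ell$. There is a deterministic procedure $\Clean(\cF,\alpha)$, whose arguments are a list $\cF$ of width-$w$ DNFs and a restriction $\alpha$. It queries stars of $\alpha$ in at most $\ell w$ rounds, and returns $\alpha$ extended by the answers. It has two properties.
\begin{enumerate}
\item Under the returned restriction, every $F\in\cF$ has a decision tree of depth at most $\ell^3$.
\item Fix an integer $t\ge1$ and lists $\cF_1,\dots,\cF_R$ with at most $M$ DNFs in total. Draw $\rho\sim\cR_{1/(300w)}$. Run $\Clean$ on the lists in succession, starting from $\rho$ and passing each returned restriction to the next call. With probability at least $1-2^{-t}$ over $\rho$, the calls make fewer than $t$ queries in total, whatever the answers are.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch of Lemma~\ref{lem:switch}]
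In each round we collect a maximal family of disjoint long canonical paths and query all their variables together. Paths may use a third value $\bot$, which falsifies both literals of a variable. This has two uses. It lets the encoding argument of \citet{razborov1995} handle queries that have not been answered yet, which gives Property~2. It also shows that a DNF that is still deep at the end has a witness of at most $\ell w$ variables, which every round must have hit. After $\ell w$ rounds no witness survives, which gives Property~1. See Appendix~\ref{app:switch}.
\end{proof}

\section{Related Works}\label{sec:related}

The expressiveness of CoT was studied by \citet{feng2023}, \citet{merrill2024} and \citet{li2024}. \citet{amiri2025} prove linear lower bounds on chain length for unique hard attention, and \citet{tomlinson2026} prove them in a bounded-bandwidth abstraction. \citet{le2026} prove a hierarchy in chain length for uniform transformers. These results count tokens. \citet{sanford2024} use pointer chasing to bound the CoT steps of narrow one-layer transformers, and \citet{chen2024} prove unconditional lower bounds for narrow multi-layer decoders without CoT. Those two results allow logarithmic precision, but they rely on communication bottlenecks that vanish at large polynomial width.

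\paragraph{Sequential versus parallel inference:} The closest works are the following two. \citet{mirtaheri2025} show that, if $\mathsf L\not\subseteq\TC^0$, a vote among polynomially many constant-length chains cannot decide connectivity. For longer chains they adopt a query model as a heuristic abstraction of transformers. Theorem~\ref{thm:lifting} proves an abstraction of this kind, for constant precision and parity-encoded inputs. \citet{zhang2026} study diffusion models with $\AC^0$ rounds. For sampling labeled words of a regular language outside $\AC^0$ without revision, they show that a constant number of CoT positions forces $\Omega(\log n/\log\log n)$ rounds, and that constantly many rounds force $n/\polylog(n)$ positions. To our knowledge, Theorem~\ref{thm:main} is the first unconditional polynomial lower bound on rounds for polynomial-width transformers that holds when the token budget far exceeds the length of a serial solution.

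\paragraph{Circuit complexity:} Lemma~\ref{lem:switch} builds on the switching lemma of \citet{hastad1986}, its encoding proof by \citet{razborov1995}, and the multi-switching lemmas of \citet{imp2012} and \citet{hastad2014}. Maximal families of disjoint terms go back to \citet{fss1984}. Combining parity blocks with restrictions goes back to \citet{andreev1987}, and the relabeling step is due to \citet{kilian1988}. Round-preserving lifting theorems are known for two-party communication \citep{drnv2016,cfkmp2019}. They do not apply directly here, since every emitted token may depend on the whole input. \citet{bip1998} study permutation composition for a single bounded-depth circuit. Depth lower bounds for it cannot exceed $O(\log k)$, so the token budget is essential to our result.

\section{Conclusion}\label{sec:conclusion}

We separated the two resources that a chain of thought provides. For constant-precision transformers of polynomial width, some problems with short chains of thought need almost all of their steps to be sequential, unless the model generates nearly as much text as its input. For permutation composition the tradeoff is tight up to polylogarithmic factors. More generally, on parity-encoded inputs the cost of decoding is parallel query complexity. It remains open whether $\Omega(k)$ rounds are necessary, with no logarithmic loss, when $W$ is polynomial in $k$ and $B\le(kW)^{1-\epsilon}$.

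\appendix

\section{Proof of the Parallel Switching Lemma (Lemma~\ref{lem:switch})}\label{app:switch}

\subsection{The Procedure}

An \emph{extended restriction} $\eta$ maps variables to $\{0,1,*,\bot\}$. A term is \emph{dead} under $\eta$ if one of its variables is mapped to $\bot$ or to the bit that falsifies its literal. Otherwise the term is \emph{live}. A live term without stars is \emph{satisfied}.

Let $\xi$ map the variables to $\{0,1,\bot\}$. The \emph{probe} of a DNF $F$ from $\eta$ with replies $\xi$ repeats the following \emph{step} on a private copy of $\eta$.
\begin{quote}
Find the first live term of $F$. If there is none, or if it is satisfied, halt. Otherwise \emph{touch} every star $v$ of this term, setting it to $\xi(v)$.
\end{quote}
A probe is hypothetical and makes no queries. We call $F$ \emph{deep at $\eta$} if, for some $\xi$, the probe touches at least $\ell$ variables. In that case take the lexicographically first such $\xi$, and stop the probe after the first step at which at least $\ell$ variables have been touched in total. The touched variables form the \emph{batch} of $F$ at $\eta$.

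\begin{algorithm}[h]
\caption{$\Clean(\cF,\alpha)$}
\begin{algorithmic}[1]
\For{phase $j=1,\dots,\ell w$}
  \State $\eta\gets\alpha$
  \While{some $F\in\cF$ is deep at $\eta$}
    \State Take the first such $F$, and set $\eta(v)\gets\bot$ for all $v$ in its batch at $\eta$.
  \EndWhile
  \State $\eta_j\gets\eta$ and $U_j\gets\eta^{-1}(\bot)$
  \State Query all of $U_j$ in one round, and extend $\alpha$ by the answers.
\EndFor
\State \Return $\alpha$
\end{algorithmic}
\end{algorithm}

The inner loop ends because every batch removes stars. The sets $U_1,\dots,U_{\ell w}$ are pairwise disjoint, and no $F\in\cF$ is deep at any $\eta_j$.

\subsection{Proof of Property 1}

In this subsection, $\alpha$ is the returned restriction and $F\in\cF$ is fixed.

\begin{lemma}\label{lem:witness}
Let $\gamma$ be a restriction extending $\alpha$. Let $V$ be a set of at most $\ell w$ variables that contains a star of $\alpha$. Then there is a set $D$ of fewer than $\ell$ variables for which at least one of the following holds.
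\begin{enumerate}
\item[(a)] Some term of $F$ is satisfied by $\gamma$ and has all its $\alpha$-stars in $D$.
\item[(b)] Every term of $F$ that is live under $\gamma$ and has all its variables in $V$ has a $\gamma$-star in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $\ell w-1$ variables of $V$ were queried, so $U_j\cap V=\emptyset$ for some phase $j$. Let $\xi(v)=\gamma(v)$ if $\gamma(v)\ne*$, and $\xi(v)=\bot$ otherwise. Run the probe of $F$ from $\eta_j$ with replies $\xi$ until it halts. Let $\eta'$ be its final state and $D$ the set of touched variables. Since $F$ is not deep at $\eta_j$, we have $|D|<\ell$.

Every bit assigned by $\eta'$ agrees with $\gamma$. Every variable that $\eta'$ maps to $\bot$ is either in $U_j$ or is a $\gamma$-star in $D$.

Suppose the probe halts at a satisfied term. Then $\gamma$ satisfies that term. Its $\alpha$-stars were stars of $\eta_j$, so they were all touched. This gives (a).

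Otherwise all terms are dead under $\eta'$. A term that is live under $\gamma$ is not falsified by any bit of $\eta'$, so it contains a variable mapped to $\bot$. If the term lies in $V$, that variable is not in $U_j$. It is therefore a $\gamma$-star in $D$. This gives (b).
\end{proof}

If $\alpha$ satisfies a term of $F$, then $F|_\alpha$ is constant and we are done. Assume it does not. The \emph{residue} of a term that is live under $\alpha$ is its set of literals on $\alpha$-stars, which is nonempty. Let $G$ be the DNF whose terms are the inclusion-minimal residues. It computes $F|_\alpha$.

\paragraph{Every term of $G$ has fewer than $\ell$ literals.} Let $T$ be a term of $F$ with minimal residue. Let $\gamma$ extend $\alpha$ by making exactly that residue true, and let $V$ be the variables of $T$. Alternative (b) fails, because $T$ is live under $\gamma$ and has no $\gamma$-star. So (a) holds for some term $T'$. Since $\gamma$ satisfies $T'$, the residue of $T'$ is contained in that of $T$. By minimality they are equal. Their size is thus at most $|D|<\ell$.

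\paragraph{$G$ never has $\ell$ disjoint live terms.} Let $\gamma$ extend $\alpha$ and satisfy no term of $G$. It then satisfies no term of $F$. Suppose that $\ell$ terms of $G$ are live under $\gamma$ and have pairwise disjoint sets of $\gamma$-stars. Let $V$ consist of the variables of $\ell$ corresponding terms of $F$. Alternative (a) fails, so each of these terms has a $\gamma$-star in $D$. By disjointness $|D|\ge\ell$, a contradiction.

\paragraph{The decision tree.} While $G$ has a live term and no satisfied term, choose a maximal family of live terms with pairwise disjoint sets of stars, and read all their stars. By the two facts above, this reads at most $\ell^2$ variables. By maximality, every live term loses a star. Hence there are at most $\ell$ iterations, and the depth is at most $\ell^3$. \qed

\subsection{Proof of Property 2}

Let $p=1/(300w)$. Call $\rho$ \emph{bad} if some sequence of answers leads to at least $t$ queries. For each bad $\rho$, fix such a run. Keep the shortest initial sequence of its batches whose total size $u$ is at least $t$. There are at most $u/\ell$ kept batches.

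Each kept batch is divided into steps, and each step touches a nonempty set of variables of one term. No variable is touched in two steps. Indeed, within its batch it holds its reply, during the rest of its phase it holds $\bot$, and afterwards it holds its answer. Let $\sigma$ give each of these $u$ variables the bit that makes its literal true in the term where it was touched. Write $\rho\sigma$ for $\rho$ extended by $\sigma$.

We form a \emph{record} as follows. For each kept batch, it lists the DNF, including the list that the DNF came from, and the phase number. This has at most $M\ell w\le2^\ell$ possibilities per batch, so at most $2^u$ in total. For each of the $u$ variables in order, it also lists:
\begin{itemize}
\item its position in the term ($w$ possibilities);
\item its reply in the probe ($3$ possibilities);
\item its answer in the run ($2$ possibilities);
\item whether it ends a batch, ends only a step, or neither ($3$ possibilities).
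\end{itemize}
For a given $u$ there are thus at most $(36w)^u$ records.

We claim that $\rho\sigma$ and the record determine $\rho$. We recover the steps in order. Suppose the variables of all earlier steps are known. Let the current step start from the extended restriction $\eta$ and use the term $T$ of the DNF $F$. The record names $F$. Starting from $\rho\sigma$, overwrite each known variable by
\begin{itemize}
\item its answer, if it belongs to an earlier call or an earlier phase;
\item $\bot$, if it belongs to an earlier batch of the current phase;
\item its reply, if it belongs to the current batch.
\end{itemize}
The result $\eta'$ is exactly $\eta$ extended by $\sigma$ on the variables of the current and later steps. All terms before $T$ are dead under $\eta$, and they remain dead under $\eta'$. The term $T$ is satisfied under $\eta'$. So $T$ is the first live term of $F$ under $\eta'$, and the recorded positions identify the variables of this step. Once all $u$ variables are known, resetting them to $*$ in $\rho\sigma$ gives $\rho$.

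Under $\cR_p$ we have $\Pr[\rho]=\Pr[\rho\sigma]\cdot(2p/(1-p))^u$. For a fixed record, the map $\rho\mapsto\rho\sigma$ is injective, so the probabilities $\Pr[\rho\sigma]$ sum to at most one. Therefore
\[
\Pr[\rho\text{ is bad}]\le\sum_{u\ge t}\Big(\frac{72wp}{1-p}\Big)^u\le\sum_{u\ge t}4^{-u}\le2^{-t}.
\]
This completes the proof of Lemma~\ref{lem:switch}. \qed

\section{Proof of the Lifting Theorem (Theorem~\ref{thm:lifting})}\label{app:lifting}

\subsection{One Restriction for All Rounds}

\begin{lemma}\label{lem:restrict}
Consider a deterministic protocol with parameters $R,B,d,S$. Let $\ell,\lambda$ be as in \eqref{eq:params}, and let $t\ge B$ be an integer. With probability at least $1-d2^{-t}$ over $\rho\sim\cR_{1/\lambda}$, some $(2d\ell^4R,\lambda t)$-tree on the stars of $\rho$ computes the transcript on every input consistent with $\rho$.
\end{lemma}

\begin{proof}
Set $w=\ell^3$, $p=1/(300w)$ and $M=RS$. We have $M\le2^{\ell/2}$, and $\ell^4\le2^{\ell/2}$ because $\ell\ge44$. Hence $M\ell w\le2^\ell$ and Lemma~\ref{lem:switch} applies.

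Let $J_0$ be the set of all variables. For $i=1,\dots,d$, draw $\rho_i\sim\cR_p$ on $J_{i-1}$, and let $J_i$ be its set of stars. Their composition $\rho$ has distribution $\cR_{1/\lambda}$.

\paragraph{The simulation.} We keep one restriction $\alpha_i$ on $J_{i-1}$ for each level $i$. Initially $\alpha_i=\rho_i$. It is carried from one protocol node to the next, and only the calls at level $i$ change it.

At a node $v$ we process the levels of $C_v$ in increasing order. Each gate receives a decision tree of depth at most $w$ that computes it on all inputs consistent with $\rho$ and the answers so far. Input literals and constants have such trees trivially. At level $i$ we do the following.
\begin{enumerate}
\item In the trees of lower levels, substitute the bits fixed by $\rho_1,\dots,\rho_{i-1}$. These trees now read only variables in $J_{i-1}$.
\item Write each $\mathsf{OR}$ gate of level $i$ as a width-$w$ DNF, by listing the accepting paths of the trees of its inputs. For an $\mathsf{AND}$ gate, do the same for its negation, using rejecting paths. Call the resulting list $\cF_{v,i}$.
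\item Set $\alpha_i\gets\Clean(\cF_{v,i},\alpha_i)$. A query to a variable fixed by $\rho$ is answered from $\rho$. Other queries are made to the input.
\item By Property~1, each DNF has a tree of depth at most $w$ under $\alpha_i$. Choose the first such tree in a fixed order, and negate its output for an $\mathsf{AND}$ gate.
\end{enumerate}
The input is consistent with $\alpha_i$, so the new trees are correct. After level $d$, we evaluate the trees of the $b_v$ outputs in parallel and move to the corresponding child. This takes at most $w$ rounds and $wb_v$ queries.

The simulation always finds the transcript. It uses at most $R(d\ell w+w)\le2d\ell^4R$ rounds.

\paragraph{The number of queries.} Let $t_i=2^it$. We show that, with probability at least $1-d2^{-t}$, the calls at each level $i$ make fewer than $t_i$ queries in total, on every input consistent with $\rho$. This count includes the queries answered from $\rho$.

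Fix $i$ and condition on $\rho_1,\dots,\rho_{i-1}$. A \emph{scenario} consists of a leaf of the protocol and strings $h_j\in\{0,1\}^{t_j}$ for $j<i$. Given a scenario, run levels $1,\dots,i-1$ at the nodes on the path to that leaf, answering the queries of level $j$ by the successive bits of $h_j$. Discard the scenario if some string runs out. Otherwise it determines the lists $\cF_{v,i}$ along the path. They contain at most $M$ DNFs in total, and they do not depend on $\rho_i$.

The transcripts form a prefix-free set of strings of length at most $B$, so there are at most $2^B$ leaves. The number of scenarios is thus at most
\[
2^{B+t_1+\dots+t_{i-1}}\le2^{t_i-t}.
\]
Apply Property~2, with threshold $t_i$, to each scenario and take a union bound. With probability at least $1-2^{-t}$ over $\rho_i$, level $i$ makes fewer than $t_i$ queries in every scenario, whatever answers it receives.

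With probability at least $1-d2^{-t}$, this holds for all $i$. Take any input consistent with $\rho$ and use induction on $i$. If each level $j<i$ makes fewer than $t_j$ queries, then the true leaf and the true answers, padded with zeros, form a scenario that produces the true lists $\cF_{v,i}$. So level $i$ makes fewer than $t_i$ queries as well.

The total number of queries is at most $\sum_it_i+wB\le(2^{d+1}+w)t\le\lambda t$.
\end{proof}

\subsection{From Stars to Block Parities}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
By averaging, we may assume that the protocol is deterministic. Set $t=B+m$ and draw $\rho\sim\cR_{1/\lambda}$. Call $\rho$ \emph{good} if the tree of Lemma~\ref{lem:restrict} exists and every block has at least $m/(2\lambda)$ stars. By that lemma and the Chernoff bound, $\rho$ fails to be good with probability at most
\[
d2^{-m}+Ne^{-m/(8\lambda)}\le(N+d)e^{-m/(8\lambda)}.
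\]

Fix $z$ and couple an input $x$ with $\rho$ as follows. If every block has a star, let $x$ be a uniform completion of $\rho$ with block parities $z$. Otherwise draw $x\sim\mu_z$ independently. Under $\mu_z$, any set of coordinates that omits a coordinate from each block is uniformly distributed. Hence $x\sim\mu_z$, even conditionally on the set of stars.

The query algorithm for $z$ draws $\rho$ and gives up if it is not good. Otherwise it runs the tree of Lemma~\ref{lem:restrict}, sampling the stars of $x$ only when they are read. Suppose that the tree asks for a set $I$ of stars in some round. A block is \emph{completed} in this round if it has unread stars and $I$ contains all of them. The algorithm queries $z_i$ for all completed blocks $i$, in one round. In those blocks it samples the unread stars uniformly subject to the parity $z_i$. All other unread stars in $I$ receive independent uniform bits.

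This is exactly the conditional distribution of the requested bits of $x$. So for good $\rho$, the algorithm produces the protocol's answer with the correct distribution. It uses at most $2d\ell^4R$ rounds. Each completed block accounts for at least $m/(2\lambda)$ distinct stars read by the tree. The number of queries to $z$ is therefore at most $\lambda t\cdot2\lambda/m=2\lambda^2(B/m+1)$.
\end{proof}

\section{Proofs for Permutation Composition}\label{app:main}

\subsection{A Query Lower Bound for Switching Networks}

Fix integers $a\ge0$ and $K\ge1$, and let $A=2^a$. We define a network that acts on the $2A$ states $(u,s)\in\{0,1\}^a\times\{0,1\}$. It has $K$ \emph{stages}, each with $a+1$ \emph{layers}. Stage $i$ works as follows.
\begin{itemize}
\item Layer $0$ has a hidden \emph{payload} bit $y_{i,u}$ for each $u$. It maps $(u,s)$ to $(u,s\oplus y_{i,u})$.
\item Layer $c\in[a]$ has a hidden \emph{switch} bit for each pair of strings in $\{0,1\}^a$ that differ only in coordinate $c$. It flips coordinate $c$ of $u$ exactly when the switch of the pair containing $u$ is $1$.
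\end{itemize}
Let $z$ be the string of all $N\le K(a+1)A$ hidden bits, and let $\Psi_z$ be the resulting permutation of the states. Put $e_0=(0^a,0)$ and $e_1=(0^a,1)$.

\begin{lemma}\label{lem:query}
Let $o$ be the output of a randomized $(r,q)$-tree on a uniformly random $z$. Then
\[
\Pr[o=\Psi_z(e_0)]-\Pr[o=\Psi_z(e_1)]\le\frac{2r+8q/A}{K}.
\]
\end{lemma}

\begin{proof}
We may assume that the tree is deterministic. Let $u_i$ be the first component of the state entering stage $i$ when we start from $e_0$. It depends only on the switches of earlier stages, and it is the same for $e_1$.

\paragraph{Open and closed positions.} Within a stage, any $u$ is taken to any $v$ by exactly one \emph{route}, which consists of one switch in each of the $a$ switching layers and a prescribed value for each. The switch in layer $c$ is specified by the first $c-1$ coordinates of $v$ and the last $a-c$ coordinates of $u$. So each switch lies on exactly $2A$ of the $A^2$ routes.

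Given a set $Q$ of hidden bits, call a pair $(i,u)$ \emph{closed} if $y_{i,u}\in Q$, or if more than half of the $A$ routes from $u$ in stage $i$ contain a switch in $Q$. Otherwise call it \emph{open}. A closed pair remains closed when $Q$ grows. Closing a pair by switches takes more than $A/2$ routes, and each switch lies on $2A$ routes. Hence at most $4|Q|$ pairs are closed.

\paragraph{Progress in one round.} Let $Q_j$ be the set queried in the first $j$ rounds, with $Q_0=\emptyset$. Fix $j$ and condition on the answers in the first $j-1$ rounds. This determines $Q_{j-1}$ and $Q_j$, and it leaves the bits outside $Q_{j-1}$ independent and uniform. Let $D_j$ be the set of pairs that are open for $Q_{j-1}$ and closed for $Q_j$.

Call stage $h$ \emph{fresh} if $(h,u_h)$ is open for $Q_{j-1}$ and the route actually taken in stage $h$ avoids $Q_{j-1}$. Let $E_h$ be the event that $(h,u_h)$ is open for $Q_{j-1}$ and no earlier stage is fresh. This event depends only on stages before $h$. Given those stages, each route from $u_h$ that avoids $Q_{j-1}$ is taken with probability exactly $1/A$. So $h$ is the first fresh stage with probability at least $\Pr[E_h]/2$. These events are disjoint, and therefore
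\begin{equation}\label{eq:sumE}
\sum_{h=1}^K\Pr[E_h]\le2 .
\end{equation}

Now fix a pair $(i,v)$ and a stage $h<i$. Condition further on all switches outside stage $h$. The stages strictly between $h$ and $i$ act as a bijection, so $u_i=v$ requires one particular route from $u_h$ in stage $h$. The probability that this route is taken and avoids $Q_{j-1}$ is at most $1/A$. Summing over the first fresh stage $h$ and using \eqref{eq:sumE},
\begin{equation}\label{eq:spread}
\Pr[u_i=v\text{ and some stage before $i$ is fresh}]\le\sum_{h<i}\frac{\Pr[E_h]}{A}\le\frac2A .
\end{equation}

If $(i,u_i)\in D_j$, then either $E_i$ holds or some earlier stage is fresh. By \eqref{eq:sumE} and \eqref{eq:spread}, the conditional expected number of stages $i$ with $(i,u_i)\in D_j$ is at most $2+2|D_j|/A$.

\paragraph{All rounds.} The sets $D_j$ are disjoint, so $\sum_j|D_j|\le4q$ on every input. Hence the expected number of stages $i$ such that $(i,u_i)$ is closed at the end is at most $2r+8q/A$. Let $E$ be the event that all $K$ payload bits $y_{i,u_i}$ are queried. On $E$ all $K$ pairs are closed, so Markov's inequality gives $\Pr[E]\le(2r+8q/A)/K$.

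Finally, condition on all answers and all switches. This determines $o$, the positions $u_i$, and whether $E$ holds. If $E$ fails, then $\bigoplus_iy_{i,u_i}$ is a uniform bit. In that case $\Psi_z(e_0)$ and $\Psi_z(e_1)$ have the same conditional distribution. The difference in the lemma is thus at most $\Pr[E]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $P$ be the success probability of the protocol. We may assume that its answer always lies in $[W]$, that $P\ge1/W$, and that $R\le k$. Then $\ell=O(\log S)$ in \eqref{eq:params}. Choose $A=2^a$ with $2A\le W<4A$, and set
\[
m=\big\lceil8\lambda\ln\big(2k(kW+d)\big)\big\rceil,\qquad K=\Big\lfloor\frac{k}{(a+1)m}\Big\rfloor .
\]
Each of $m$, $a+1$ and $d\ell^4$ is at most $\lambda^{O(1)}$, with an absolute constant in the exponent. If $K=0$, then $k\le\lambda^{O(1)}$ and the claimed bound exceeds one. So assume $K\ge1$, which gives $1/K\le2(a+1)m/k$.

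Identify the $2A$ states of the network with elements of $[W]$, and let every layer fix the remaining elements. Since $N\le kW$, the error in Theorem~\ref{thm:lifting} is at most $1/(2k)$.

\paragraph{Encoding the network.} Let $x\in(\{0,1\}^m)^N$ have block parities $z$. Replace each layer by $m$ consecutive copies, where the $j$th copy uses the $j$th bit of each block in place of the corresponding hidden bit. Within a layer, different hidden bits control disjoint sets of disjoint transpositions. So the product of the $m$ copies equals the original layer with hidden bits $z$.

After appending identities, we obtain permutations $\pi_1,\dots,\pi_k$ of $[W]$ whose product is $\Psi_z$. Each table entry depends on at most one bit of $x$.

\paragraph{Making the instance uniform.} Independently draw uniform permutations $g_1,\dots,g_k$ of $[W]$, and a permutation $g_0$ that is uniform subject to $g_0(e_0)=1$. Put
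\[
\pi'_j=g_j\circ\pi_j\circ g_{j-1}^{-1},\qquad \Phi=\pi'_k\circ\dots\circ\pi'_1=g_k\circ\Psi_z\circ g_0^{-1}.
\]
For fixed $x$ and $g_0$, the map $(g_1,\dots,g_k)\mapsto(\pi'_1,\dots,\pi'_k)$ is a bijection. So for every $x$, the new instance is uniform and independent of $g_0$.

Run the protocol on this instance. Call its answer $o'$, and put $o=g_k^{-1}(o')$. Then
\[
\Pr[o=\Psi_z(e_0)]=\Pr[o'=\Phi(1)]=P .
\]
The point $g_0(e_1)$ is uniform on $\{2,\dots,W\}$ and independent of $(\Phi,o')$. Hence
\[
\Pr[o=\Psi_z(e_1)]=\Pr[o'=\Phi(g_0(e_1))]=\frac{1-P}{W-1}.
\]
The difference of these two probabilities is $\frac{W}{W-1}(P-\frac1W)\ge P-\frac1W$.

\paragraph{Lifting.} For fixed $g_0,\dots,g_k$, each bit of the new instance is a constant or a literal of $x$. So $x\mapsto o$ is a randomized protocol with the same $R,B,d,S$. Apply Theorem~\ref{thm:lifting} to it, and apply Lemma~\ref{lem:query} to the resulting tree. Each of the two probabilities changes by at most $1/(2k)$. Using $A>W/4$, we get
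\begin{align*}
P-\frac1W&\le\frac{2(a+1)m}{k}\Big(4d\ell^4R+\frac{64\lambda^2(B/m+1)}{W}\Big)+\frac1k\\
&\le\lambda^{O(1)}\Big(\frac Rk+\frac B{kW}\Big),
\end{align*}
where the last step uses $R\ge1$. Since $\lambda=(300\ell^3)^d$ and $\ell=O(\log S)$, the theorem follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:tight} and~\ref{cor:class}}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
We have $B\le Rb$ and $2/3-1/W\ge1/6$. Theorem~\ref{thm:main} then gives $R\ge\min\{k,kW/b\}/\polylog(kW)$.

For the upper bound, each bit of a table lookup is computed by a depth-two circuit, namely an $\mathsf{OR}$ over the $W$ possible addresses. Writing the successive images of $1$, one bit at a time, takes $k\lceil\log W\rceil$ rounds. Alternatively, multiplying the tables in a balanced tree writes $k-1$ tables in $\lceil\log k\rceil$ levels. This takes at most $\lceil\log k\rceil+kW\lceil\log W\rceil/b$ rounds. Both schedules are fixed in advance, and neither needs any computation by the controller.
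\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
For large $n$, let $W=\lfloor n^{1-c}\rfloor$ and $k=\lfloor n^c/(2\log n)\rfloor$. An $n$-bit input holds $k$ tables, an index $j\le\lceil\log W\rceil$ and padding. Out-of-range entries and indices are read as $1$. The input belongs to the language if the $j$th bit of $\pi_k\circ\dots\circ\pi_1(1)$ is one. This is decided by $O(k\log W)=O(n^c)$ lookup gates, so Theorem~\ref{thm:li}(ii) places it in $\CoT[n^c,\poly(n),1]$.

Suppose that a protocol as in the statement exists. For each $j$, run $O(\log n)$ independent copies in parallel and take their majority. This solves $\PC_{k,W}$ with probability at least $2/3$, using $O(n^{c-\epsilon})$ rounds and $O(n^{1-\epsilon}\log^2n)$ tokens. Since $kW=\Theta(n/\log n)$, Theorem~\ref{thm:main} bounds the same probability by $o(1)$, a contradiction.
\end{proof}

\section{Details on Transformers as Protocols}\label{app:model}

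\begin{proof}[Proof of Lemma~\ref{lem:model}]
Fix all randomness in advance. In particular, implement sampling in proportion to weights $p_y$ as $\arg\max_y(\ln p_y+G_y)$ with independent Gumbel variables $G_y$, and fix these variables. Then fix the transcript of the earlier rounds. Every prompt symbol is now a constant or a specified input symbol.

A forward pass consists of constantly many levels of polynomially many operations. Each operation is either a function of $O(1)$ bits or a rounded sum of polynomially many numbers. By Theorem~\ref{thm:li}(i), the pass has an $\AC^0$ circuit, for any attention mask. Cached keys and values need not be counted as tokens, because the pass can recompute them from its prompt.

Each comparison between two candidate tokens depends on $O(1)$ bits, so the winning token is also computed in $\AC^0$. The circuits for all tokens of the round, placed side by side, form the circuit at the node for this transcript.
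\end{proof}

\section{Discussion on Precision and Token Budget}\label{app:discussion}

\subsection{Extension to Numerically Robust Transformers}

Our lower bound does not depend on the particular rounding rule of \citet{li2024}. Consider a constant-depth, polynomial-size transformer with real weights. Call an execution \emph{$\epsilon$-accurate} if it meets two conditions:
\begin{itemize}
\item each sum $\sum_ia_i$ is returned with error at most $\epsilon\sum_i|a_i|+2^{-n}$;
\item each weight, and each result of a unary or binary operation, is returned with error at most $\epsilon|a|+2^{-n}$, where $a$ is its exact value.
\end{itemize}
We use a theorem of \citet{ajtai1993}: for every constant $c$, there are $\AC^0$ circuits that estimate the number of ones in an $n$-bit string within a factor $1\pm(\log n)^{-c}$.

\begin{lemma}\label{lem:robust}
Let $\epsilon=(\log n)^{-c}$ for a constant $c>0$. Suppose that in all $\epsilon$-accurate executions, every value is defined and has magnitude at most $2^{\poly(n)}$. Then some $\AC^0$ circuit computes, on each input, the logits of an $\epsilon$-accurate execution.
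\end{lemma}

\begin{proof}
Use a floating-point format with $O(\log n)$ bits that represents every number in range with relative error $\epsilon/8$ or absolute error $2^{-n}$. Every function of $O(\log n)$ bits has an $\AC^0$ circuit. This handles the weights and the unary and binary operations.

For a sum of $M$ terms, first consider its positive terms. Find the largest one, $a_{\max}$, by pairwise comparisons, and set $\theta=\epsilon a_{\max}/(8M)$. Each integer $\lfloor a_i/\theta\rfloor$ is at most $8M/\epsilon$ and depends on $O(\log n)$ bits, so it can be written in unary. Estimate the total number of ones within a factor $1\pm\epsilon/8$. Multiplied by $\theta$, this estimates the sum of the positive terms with relative error at most $\epsilon/4$.

Do the same for the negative terms. The rounded difference of the two estimates is a function of $O(\log n)$ bits, and its error is at most $\epsilon\sum_i|a_i|+2^{-n}$.
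\end{proof}

Comparisons between these logits involve $O(\log n)$ bits, so the proof of Lemma~\ref{lem:model} applies to this execution. Thus Theorem~\ref{thm:main} also bounds the probability that a model of arbitrary precision answers correctly under all $\epsilon$-accurate executions.

\subsection{Barriers to Further Extensions}

\paragraph{Exact logarithmic precision.} Polynomial-width transformers with logarithmic precision compute all of $\TC^0$ without CoT \citep[Theorem~3.7]{li2024}. Permutation composition is computable in logarithmic space. An analogue of Theorem~\ref{thm:main} for these transformers would therefore prove $\mathsf L\not\subseteq\TC^0$.

\paragraph{Linear token budgets.} A fan-in-two circuit with $O(n)$ gates and depth $O(\log n)$ gives a protocol with $O(n)$ tokens and $O(\log n)$ rounds, which emits one level per round. So an explicit language that needed $\omega(\log n)$ rounds under every linear token budget would have no such circuits. To our knowledge, finding such a language has been open since \citet{valiant1977}. The token budget in Theorem~\ref{thm:main} is within a polylogarithmic factor of this barrier.

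\end{document}
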